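# Recovering the training counts of a random Naïve Bayes classifier from its predictions

Claude

*Autonomous unpublished manuscript*

**Abstract** A Naïve Bayes classifier can be trained and evaluated so that only the predicted class of each instance is disclosed. Such predictions cannot determine a model with real-valued parameters. We show that they can determine the integer counts from which the model was built. We consider a fixed number $k$ of classes of comparable size, $n$ training records, $d=n^{o(1)}$ binary attributes, uniformly random counts, and the exact predictions on $m$ uniformly random instances. Let $M=\min(m,2^d)$. For $k\ge4$, recovery of all the counts, including $n$ and the class sizes, has its threshold at $M=n^{k/(k-1)+o(1)}$. For two classes and a party that also knows $n$ and the attribute totals, the threshold is $M=n^{1+o(1)}$. For every $k\ge 2$, $M\ge n^{48}$ suffices without side information, provided no two class sizes share a factor above $\sqrt n$. Recovery takes polynomial time.

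**Keywords** Data mining · Privacy · Naïve Bayes · Model extraction · Contingency tables

## 1 Introduction

Organizations that build a classifier together may regard the classifier itself as confidential. A Naïve Bayes model is a list of statistics about the training data. In a medical study it states what fraction of the treatments failed, and how often each risk factor occurred among the failures.

Vaidya, Kantarcıoğlu and Clifton [22] give protocols with three levels of disclosure. The first reveals the training counts. The second hides the counts and reveals only their ratios. The third, for vertically partitioned data, keeps the model in secret shares and reveals only predicted classes. They remark that enough predictions may allow the classifier to be reverse-engineered. We ask whether the third level can collapse all the way to the first: *do the predictions determine the counts?*

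Counting parameters suggests that they do not. Predictions depend on the odds ratios between classes, and these leave one degree of freedom open for each attribute. Even the log odds ratios are visible only up to a common factor. An adversary with a perfect copy of the decision rule thus seems to know neither the class distribution nor any conditional probability.

However, the counts are integers. We show that for random counts this removes the whole ambiguity. Suppose that the classes have comparable sizes, that there are $d=n^{o(1)}$ binary attributes with uniformly random counts, and that a party sees $m$ uniformly random instances with their predicted classes. A *client* sees nothing else. A *data site* also knows $n$ and the total of each attribute, as in the two-party case of [22]. Table 1 gives the results.

**Table 1** Exact recovery of all counts, in terms of $M=\min(m,2^d)$

| Party | Classes | Succeeds with probability $1-o(1)$ | Succeeds with probability $o(1)$ |
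|---|---|---|---|
| Client | $k\ge4$ | $M\ge n^{k/(k-1)+\epsilon}$ | $M\le n^{k/(k-1)-\epsilon}$ |
| Client, class sizes with pairwise gcd at most $\sqrt n$ | $k=2,3$ | $M\ge n^{48}$ | $M\le n^{k/(k-1)-\epsilon}$ |
| Data site | $k=2$ | $M\ge n^{1+\epsilon}$ | $M\le n^{1-\epsilon}$ |

In this model, then, the decision rule for $k\ge4$ classes gives away the counts at $\frac{k}{k-1}\log_2n$ attributes. In all three cases, a party that submits only the instances whose class it cannot already infer needs just $d^{O(1)}$ classifications. None of this contradicts the security theorems of [22], which treat the predictions as legitimate output.

Section 2 describes the classifier and the random model, and Sect. 3 discusses related work. Section 4 gives the recovery algorithm and reduces its correctness to an arithmetic question. Sections 5 and 6 answer that question for a client and for the data site. Section 7 discusses cost, and Sect. 8 concludes. The Appendix collects the analytic estimates used as subroutines.

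## 2 The Naïve Bayes classifier

### 2.1 Tables and weights

Attributes take the values $\pm1$. A *table* $T$ consists of class sizes $n_1,\dots,n_k$ with sum $n$, and counts $a_{ij}$ with $1\le a_{ij}\le n_j-1$. Here $a_{ij}$ is the number of records of class $j$ whose attribute $i$ is $+1$. The *column* of attribute $i$ is $(a_{i1},\dots,a_{ik})$, and its *total* is $\sum_ja_{ij}$.

With $p_{ij}=a_{ij}/n_j$, the score of class $j$ at an instance $x$ is

$$L_j(x)=\ln\frac{n_j}{n}+\sum_{x_i=1}\ln p_{ij}+\sum_{x_i=-1}\ln(1-p_{ij}).$$

The *label* of $x$ is the class of largest score, with ties going to the smallest index. Put $\ell(p)=\ln(p/(1-p))$ and $\tilde x=(1,x)$. Then

$$L_j(x)-L_l(x)=\theta^{jl}+\tfrac12\sum_iw_i^{jl}x_i=v^{jl}\cdot\tilde x,$$

where the *weights* and *intercepts* are

$$w^{jl}_i=\ell(p_{ij})-\ell(p_{il}),\qquad \theta^{jl}=\ln\frac{n_j}{n_l}+\frac12\sum_i\ln\frac{p_{ij}(1-p_{ij})}{p_{il}(1-p_{il})}.\tag{1}$$

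Primes denote the same quantities for a second table or a second list of affine scores.

### 2.2 The random model

Fix $k\ge2$ and $0<\kappa\le1/100$, and let $n\to\infty$ with $d=n^{o(1)}$. The class sizes are arbitrary, subject to $n_j\ge\kappa n$. The counts $a_{ij}$ are independent and uniform on $\{1,\dots,n_j-1\}$. This is their distribution if the conditional probabilities are drawn uniformly from $[0,1]$, the records are then sampled, and we condition on no cell being empty. The instances $X_1,X_2,\dots$ are independent and uniform on $\{\pm1\}^d$, and independent of $T$.

"With high probability" (w.h.p.) means with probability $1-o(1)$. The letters $c,C$ denote positive constants. The symbols $\ll$ and $\asymp$ hide constant factors, while $\lesssim$ and $\approx$ hide factors $n^{o(1)}$, such as powers of $d$. We write $\|y\|$ for the distance from $y$ to the nearest integer.

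A column or table is *regular* if all its $p_{ij}$ lie in

$$\mathcal R=\{p:\ d^{-2}\le\min(p,1-p)\le\tfrac12-d^{-2}\}.$$

On this set $|\ell(p)|\le2\ln d$. A table is *typical* if $1+\kappa\le \exp|w_i^{12}|\le1/\kappa$ for more than half of the attributes. When $d\to\infty$, the table $T$ is regular w.h.p. by a union bound. It is also typical w.h.p., because each attribute meets the condition with probability above $0.6$.

## 3 Related work in model extraction

Lowd and Meek [15] showed how chosen queries approximate the weights of a linear classifier on real-valued attributes, up to scale. Tramèr et al. [21] extended such attacks to many model classes. Recent work on linear models [17] and on hard-label extraction of neural networks [4, 11] also aims at an *equivalent* model, since rescaling the scores or adding a common function to them changes no label. Our problem begins where these results end, because we must identify the true model among the equivalent ones. For Naïve Bayes, even exact posterior probabilities leave one real parameter free per attribute [14].

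Discreteness has been exploited in other attacks. The lattice structure of quantized weights is used in [7], which works with an equivalent integer network. Aggarwal et al. [1] use unique factorization to read labels from a log-loss score, and Ferry et al. [8] reconstruct training data from a disclosed random forest. Those two attacks receive numerical output or the model itself. Suri et al. [19] infer properties of the training distribution from labels, but not exact counts. The general question of when a black-box classifier violates privacy was raised by Kantarcıoğlu, Jin and Clifton [13]. We know of no earlier result that recovers Naïve Bayes counts from labels.

We borrow several methods. The lower bounds count sign patterns, as in Cover [6]. Lemma 1 uses a Fourier second-moment argument of the kind familiar from random number partitioning [3]. Counting integer points near a curve by exponential sums is classical [10], and Sect. 5.2 uses the determinant method of Bombieri and Pila [2]. Section 7 uses selective sampling [5].

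## 4 From labels to weights

### 4.1 Rebuilding the table

The party first finds any affine scores that explain the labels. It then tries each choice of class sizes and scale, and rounds the weights to integer columns. Algorithm 1 gives the details.

**Algorithm 1** Recovering the table

*Require:* $\kappa$, and instances with their labels. The data site also supplies $n$ and the totals.

1. By linear programming, find affine scores $\hat L_1,\dots,\hat L_k$ that reproduce the labels. Scale them so that $\max_i|\hat w_i^{12}|=1$.
2. For $n'=1,2,\dots$ (the data site uses only $n'=n$), for all class sizes $n'_j\ge\max(2,\kappa n')$ with sum $n'$, and for all multiples $\mu$ of $(n')^{-50}$ in $(0,n']$:
   - For each attribute $i$, choose the column whose weights are closest in maximum norm to $(\mu\hat w_i^{jl})_{j,l}$. The data site considers only columns with the known total.
   - If the resulting table is typical and reproduces the labels, return it.

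### 4.2 Proof of accuracy

We first show that $m$ labels determine the scores, up to scale, with error about $1/m$. This remains true up to $m=2^d$.

**Lemma 1** *Fix $B\ge1$ and let $d\ge\log_2n$. There is a constant $C$ such that w.h.p. the following holds for every power of two $m$ with $d^C\le m\le\min(2^d,n^B)$. If affine scores $L'_1,\dots,L'_k$ reproduce the labels of $X_1,\dots,X_m$, then for some $\lambda>0$,*

$$|v'^{jl}/\lambda-v^{jl}|\le d^C/m\qquad\text{for all }j\ne l.$$

*Proof* Consider the pair $(1,2)$; the other pairs are handled in the same way. Write

$$D(x)=(L_1-L_2,\,L_2-L_3,\dots,L_2-L_k)(x)=\theta+\sum_ib_ix_i\in\mathbb R^{k-1}.$$

The $b_i$ are independent, identically distributed and centered. They have bounded fourth moments, and their covariance matrix has a nonsingular limit. The vector $\theta$ is $O(1)$ plus a sum of $d$ independent terms of bounded variance and mean $O(\log n/n)$. Together with regularity, this shows that

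$$|\theta|\le K\sqrt d,\qquad\max_i|b_i|\le K\ln d,\qquad \frac dKI\preceq\sum_ib_ib_i^{\top}\preceq KdI\tag{2}$$

holds with probability as close to 1 as we wish, if the constant $K$ is large. We fix $K$. The exponent $C$ will not depend on it.

Let $\psi$ be a smooth probability density with compact support in $(0,1)$. Let $\delta=d^{C_1}/m$, with $C_1$ chosen below, and put

$$\chi(y)=\prod_{h=2}^{k-1}\psi(y_h/\sqrt d-1),\qquad\Psi_\pm(y)=\delta^{-1}\psi(\pm y_1/\delta)\chi(y).$$

An instance with $\Psi_+(D(x))>0$ has label 1, and one with $\Psi_-(D(x))>0$ has label 2. Define

$$\mu_\pm(g)=\frac1m\sum_{s\le m}\Psi_\pm(D(X_s))\,g(X_s),\qquad A_\pm=\mu_\pm(\tilde x\tilde x^\top).$$

*Step 1: the two sides of the boundary have nearly equal moments.* Write $\Psi_\pm(y)=\int\hat\Psi_\pm(t)e^{it\cdot y}dt$, and let $\hat\Psi_0(t)=\hat\Psi_\pm(0,t_2,\dots,t_{k-1})$. These functions are $O(d^{(k-2)/2})$. Put $t_0=d^{-2/5}$ and

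$$A_0=\int_{|t|\le t_0}\hat\Psi_0(t)\,\mathbb E_x\big[e^{it\cdot D(x)}\tilde x\tilde x^\top\big]dt,$$

where $x$ is uniform. Given $T$, the frequencies $|t|\le t_0$ contribute to each entry of $A_\pm$ an average of $m$ independent terms of size $O(d^{k/2})$. This average differs from the entry of $A_0$ by $O(d^k(\delta^2+1/m))$ in mean square.

Let $H(x)$ be the contribution of $|t|>t_0$ to $\Psi_\pm(D(x))$. If $x$ and $x'$ differ in $h$ coordinates, then Lemma 6 (Appendix), applied to the counts of those attributes, gives

$$\big|\mathbb E_Te^{it\cdot D(x)+it'\cdot D(x')}\big|\le(1+|t|^2+|t'|^2)^{-ch}\qquad(|t|,|t'|\le n^{B+1}).\tag{3}$$

Larger frequencies contribute $O(1/n)$ below, since $\hat\psi$ decays rapidly and $\delta\ge n^{-B}$. Lemma 6 and the Fejér kernel also give, for every fixed $x$ and $j\neq l$,

$$\Pr_T(|L_j(x)-L_l(x)|\le\eta)\ll\eta\qquad(\eta\ge n^{-B-1}).\tag{4}$$

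Hence $|\mathbb E_TH(x)H(x')|$ is

- $O(d^k+1/\delta)$ for every pair, by (4) and Cauchy–Schwarz;
- $O(d^k)$ if $h\ge h_0$, where the constant $h_0$ makes (3) integrable;
- $O(\exp(-cd^{1/5})+1/n)$ if $h\ge d/4$, because $|t|>t_0$.

For independent uniform indices $s,s'\le m$, the distance $h$ between $X_s$ and $X_{s'}$ satisfies $\Pr(h<h_0)\ll d^{h_0}/m$, since $m\le2^d$. Also $\Pr(h<d/4)\le1/m+e^{-d/8}$. So the contribution of $H$ to an entry of $A_\pm$ has mean square

$$\ll d^{h_0+k}/(m\delta)+\exp(-cd^{1/5})+1/n.$$

Take $C_1=h_0+k+20$ and $C=C_1+k+10$. All these mean squares are then $O(d^{-20})$. By Markov's inequality, w.h.p. $A_\pm$ is within $d^{-5}$ of $A_0$ in operator norm, for all of the at most $d$ values of $m$.

*Step 2: $A_0$ is positive on a complement of $v^{12}$.* Assume (2), and let $u=(u_0,\dots,u_d)$ satisfy $\sum_{i\ge1}u_iw_i^{12}=0$. With $\tau_i=t\cdot b_i$,

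$$\mathbb E_x\big[(u\cdot\tilde x)^2e^{i\tau\cdot x}\big]=\prod_i\cos\tau_i\,\Big[\Big(u_0+i\sum_{i\ge1}u_i\tan\tau_i\Big)^2+\sum_{i\ge1}u_i^2\sec^2\tau_i\Big].$$

For a standard Gaussian vector $\xi$ in place of $x$, the same formula holds with $\cos\tau_i$, $\tan\tau_i$ and $\sec^2\tau_i$ replaced by $e^{-\tau_i^2/2}$, $\tau_i$ and 1. For $|t|\le t_0$ we have $\sum_i\tau_i^4=o(1)$, so the two expressions differ by

$$o(1)\,|u|^2(1+|\tau|^2)e^{-|\tau|^2/2}.$$

Here $|\tau|^2\ge d|t|^2/K$, so the Gaussian integral over $|t|>t_0$ is negligible. Integrating against $\hat\Psi_0(t)e^{it\cdot\theta}$ gives

$$u^\top A_0u=f(0)\,\mathbb E\big[\chi(D(\xi))(u\cdot\tilde\xi)^2\mid D_1(\xi)=0\big]+o(d^{-1/2})|u|^2,$$

where $f$ is the density of $D_1(\xi)$.

By (2), $f(0)\asymp d^{-1/2}$, and $\chi\ge c$ on an event of conditional probability at least $c$. The variable $u\cdot\tilde\xi$ is Gaussian with second moment $|u|^2$, and is independent of $D_1(\xi)$. For a small enough constant $c'$, it is therefore below $c'|u|$ in absolute value with conditional probability at most $c/2$. Thus $u^\top A_0u\asymp d^{-1/2}|u|^2$. By Step 1 the same holds for $A_\pm$. In particular, $0<\mu_\pm(1)\ll1$.

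*Step 3: conclusion.* Write $v'^{12}=\lambda v^{12}+u$, with $u$ as in Step 2. Consistency with the labels gives $u\cdot\tilde x\ge-|\lambda|\delta$ on the support of $\mu_+$, and $u\cdot\tilde x\le|\lambda|\delta$ on that of $\mu_-$. By Step 1,

$$\mu_+(|u\cdot\tilde x|)\le\mu_+(u\cdot\tilde x)+O(|\lambda|\delta)\le\mu_-(u\cdot\tilde x)+2d^{-5}|u|+O(|\lambda|\delta)\le2d^{-5}|u|+O(|\lambda|\delta).$$

Since $|u\cdot\tilde x|\le|u|\sqrt{d+1}$, Step 2 shows that the left side is at least $c|u|/d$. Hence $|u|\ll d|\lambda|\delta$.

Label 2 occurs, so $v'^{12}\ne0$ by the tie rule, and $\lambda\ne0$. By (2) and the central limit theorem, w.h.p. one of the first $d$ instances has label 1 and $D_1\ge1$. This forces $\lambda>0$.

We now have a factor $\lambda_{jl}$ for each pair. For distinct $j,l,h$, both $v$ and $v'$ satisfy $v^{jl}+v^{lh}=v^{jh}$. Therefore

$$|(\lambda_{jl}-\lambda_{jh})v^{jl}+(\lambda_{lh}-\lambda_{jh})v^{lh}|\ll d\delta\max(\lambda_{jl},\lambda_{lh},\lambda_{jh}).$$

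By (2), the factors agree up to $1+O(\sqrt d\,\delta)$, and $|v^{jl}|\ll\sqrt d$. So one factor serves all pairs with error $O(d\delta)$, which is at most $d^C/m$. □

### 4.3 Reduction to arithmetic

**Definition 1** A table $T'$ is a *$\delta$-copy* of $T$ if it has at most $n$ records, each class holds at least a fraction $\kappa$ of them, and for some $\lambda\in[\kappa^2,\kappa^{-2}]$:

- $|w_i'^{jl}-\lambda w_i^{jl}|\le\delta$ for all $i,j,l$; and
- either $T'$ has the class sizes of $T$, or $|\theta'^{jl}-\lambda\theta^{jl}|\le\delta$ for all $j,l$.

For the data site, we also require that $T'$ has $n$ records and the totals of $T$.

**Lemma 2** *Fix $1\le\beta\le47$ and $\epsilon>0$, and let $M\ge n^{\beta+\epsilon}$. If w.h.p. $T$ is its own only $n^{-\beta}$-copy, then w.h.p. Algorithm 1 returns $T$.*

*Proof* Apply Lemma 1 to a power of two between $n^{\beta+\epsilon}/2$ and $n^{\beta+\epsilon}$. The error is $o(n^{-\beta})$.

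Suppose that a table $T'$ with $n'\le n$ passes the final test. Both $T$ and $T'$ are typical, so for some $i$ both $|w_i^{12}|$ and $|w_i'^{12}|$ lie in $[\kappa/2,\ln(1/\kappa)]$. The factor from Lemma 1 then lies in $[\kappa^2,\kappa^{-2}]$. So $T'$ is a copy, and $T'=T$.

Conversely, let $\hat\lambda$ be the factor for $\hat L$. The normalization gives $1\ll1/\hat\lambda\ll\ln n$. With the true class sizes and the $\mu$ nearest to $1/\hat\lambda$, the true weights are within $o(n^{-\beta})$ of $\mu\hat w$. The chosen columns are at least as close. They form a copy with $\lambda=1$, which must be $T$. □

The lower bounds need only a count.

**Lemma 3** *On any fixed list of $m$ instances, Naïve Bayes classifiers produce at most $(CM)^{(k-1)d}$ label sequences.*

*Proof* The labels are determined by the signs of at most $k^2M/2$ linear forms in $(k-1)(d+1)$ parameters. Any $h$ forms in $q$ variables have at most $(2h+1)^q$ sign vectors. Since $M\le2^d$, the exponent $d+1$ can be replaced by $d$ after enlarging $C$. □

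## 5 Recovery by a client

A column has about $n^k$ possible values and only $k-1$ independent weights. One therefore expects to need the weights to precision $n^{-\alpha}$, where $\alpha=k/(k-1)$. The difficulty is to exclude coincidences for every scale and every choice of class sizes at once.

### 5.1 Four or more classes

Let $k\ge4$ and $0<\epsilon\le1/50$, and put $\delta_1=n^{-\alpha}$ and $\delta=n^{-\alpha-\epsilon}$. Fix $\lambda\in[\kappa^2/2,2\kappa^{-2}]$ and class sizes $N\in[\kappa n,n]$ and $N'\le n$. For real $\sigma$, define

$$Z(\sigma)=\#\{(a,a'):\ a/N\in\mathcal R,\ 0<a'<N',\ |\ell(a'/N')-\lambda\ell(a/N)-\sigma|\le3\delta\}.$$

This counts integer points near a curve. The quantity $\rho=|\lambda-1|+\min(|\sigma|,1)$ measures how far that curve is from a line.

**Lemma 4** *Uniformly in these parameters,*

$$\text{(i)}\ \ Z(\sigma)\lesssim n^2\delta_1+n(\delta_1/\rho)^{1/3},\qquad\text{(ii)}\ \ \sum_{\sigma\in\delta\mathbb Z}Z(\sigma)^2\lesssim n^4\delta.$$

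*Proof* (i) Put $p=a/N$, $z=\ell(p)$, $p'=\ell^{-1}(\lambda z+\sigma)$, $F(a)=N'p'$ and $Q=N'e^{-|\sigma|}$. We work on $|z|\le2\ln d$, where $N'p'(1-p')\approx Q$. Every counted pair satisfies $|a'-F(a)|\le\gamma$, where $\gamma=Q\delta_1<1/4$. Differentiation gives

$$F''(a)=\frac{\lambda N'p'(1-p')}{N^2p^2(1-p)^2}\,g(z),\qquad g(z)=\tanh\frac z2-\lambda\tanh\frac{\lambda z+\sigma}2.$$

Thus $|F''|\approx Q|g|/n^2$. The function

$$\omega(z)=\cosh\frac z2\,\cosh\frac{\lambda z+\sigma}2\Big/\cosh\frac\sigma2$$

satisfies $\omega\approx1$ and $(\omega g)'=\omega(1-\lambda^2)/2$. Hence $\omega g$ is monotone. If $z_0$ minimizes $|\omega g|$ on our interval, then

$$|g(z)|\approx|g(z_0)|+|\lambda-1|\,|z-z_0|.$$

Since $|g(0)|=\lambda|\tanh(\sigma/2)|$, we get $\rho\lesssim|g(z_0)|+|\lambda-1|$. Therefore $\rho|z-z_0|\lesssim|g(z)|\lesssim1$.

Let $\tau=(\delta_1/\rho)^{1/3}$. At most $n\tau+1$ values of $a$ have $|z-z_0|\le\tau$. Split the others into $O(\log n)$ intervals on which $|z-z_0|$ varies by at most a factor of 2. On each interval $|g|\approx G$ for some $G$ with $\rho\tau\lesssim G\lesssim1$. Lemma 5 (Appendix), with $\Lambda\approx QG/n^2$, bounds its contribution by

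$$\lesssim n^2\delta_1+(G/\delta_1)^{1/2}+n(\delta_1/G)^{1/2}\lesssim n^2\delta_1+n\tau.$$

The last step uses $\delta_1\ge n^{-4/3}$.

(ii) Let $S(t)=\sum_{a/N\in\mathcal R}e^{it\lambda\ell(a/N)}$ and $Y(t)=\sum_{a'}e^{it\ell(a'/N')}$. The sum in (ii) is at most a constant times the number of quadruples $(a,a',b,b')$ for which the two values of $\ell(a'/N')-\lambda\ell(a/N)$ differ by at most $6\delta$. By the Fejér kernel, this number is

$$\ll\delta\int_{|t|\le1/\delta}|S(t)|^2|Y(t)|^2dt.$$

On $\mathcal R$ we have $|\ell''|\approx1$, so van der Corput's estimate (9) gives $|S(t)|^2\lesssim|t|+n^2/(1+|t|)$. The frequencies of $Y$ are at least $4/n$ apart, so the mean value estimate (10) gives $\int_{-U}^U|Y|^2\ll n(U+n)$. Summing over dyadic $U$ yields the bound $\lesssim n^4\delta+n/\delta$. The first term dominates, because $\delta\ge n^{-3/2}$. □

**Theorem 1** *In the model of Sect. 2.2, fix $\epsilon>0$.*

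*(a) If $k\ge4$ and $M\ge n^{k/(k-1)+\epsilon}$, then a client running Algorithm 1 recovers $T$ w.h.p.*

*(b) If $k\ge2$ and $M\le n^{k/(k-1)-\epsilon}$, then every estimator based on the instances, their labels and the class sizes recovers $T$ with probability $o(1)$.*

*Proof* (b) There are at least $(\kappa n/2)^{kd}$ equally likely tables. By Lemma 3, the success probability is at most $(CM^{k-1}/n^k)^d=o(1)$.

(a) By Lemma 2, it suffices to exclude $\delta$-copies $T'\ne T$ for each fixed $\epsilon\le1/50$. A *candidate* consists of class sizes $n'_j\le n$ and a multiple $\lambda\in[\kappa^2/2,2\kappa^{-2}]$ of $n^{-3}$. There are $O(n^{k+3})$ candidates. A regular column with ratios $p_j$ has a *match* at $\sigma\in\delta\mathbb Z$ if some column for the sizes $n'_j$ has ratios $p'_j$ with

$$|\ell(p'_j)-\lambda\ell(p_j)-\sigma|\le3\delta\qquad\text{for all }j.$$

Necessarily $|\sigma|\ll\ln n$. After rounding $\lambda$ and $\sigma$, a $\delta$-copy gives one candidate under which every column of $T$ is matched by the corresponding column of $T'$. Call a match *far* if $\rho\ge\rho_0=n^{-1-1/(2k)}$, and *near* otherwise.

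*Far matches are rare.* Fix a candidate, and let $Z_j$ be the count $Z$ for class $j$. The number of regular columns with a far match is at most $\sum_\sigma\prod_jZ_j(\sigma)\le\sum_j\sum_\sigma Z_j(\sigma)^k$, summed over far $\sigma$. Splitting according to the larger term in Lemma 4(i), and using (ii), this is

$$\lesssim(n^2\delta_1)^{k-2}n^4\delta+n^k\sum_\sigma(\delta_1/\rho)^{k/3}.$$

The first term equals $n^{k-\epsilon}$. Since $k>3$ and $\rho\ge\max(\rho_0,\min(|\sigma|,1))$,

$$\sum_\sigma(\delta_1/\rho)^{k/3}\lesssim n^\epsilon(\delta_1/\rho_0)^{k/3-1}\le n^{\epsilon-1/24}\le n^{-\epsilon}.$$

Hence, for each candidate and attribute,

$$\Pr(\text{the column is regular and has a far match})\lesssim n^{-\epsilon}.\tag{5}$$

Let $K=\lceil(k+4)/\epsilon\rceil$. The columns are independent, so we may take a union bound over candidates and sets of $K$ attributes. W.h.p., every candidate has fewer than $K$ columns with a far match.

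*The class sizes are determined.* A near match has $|\ell(p'_j)-\ell(p_j)|\lesssim\rho_0$, so

$$|a'_{ij}-a_{ij}n'_j/n_j|\le\gamma_0=n^{-1/(3k)}.\tag{6}$$

Suppose that $n'_j<n_j$, and that $n'_j/n_j$ has denominator $q\ge2$ in lowest terms. Then $\|a_{ij}n'_j/n_j\|\le\gamma_0$ has probability at most $1/q+2\gamma_0$. Fewer than $q$ values of $n_j'$ have this denominator. So the probability that some $n'_j<n_j$ allows (6) for $d-K$ attributes is at most

$$kd^K\sum_{q=2}^nq\,(1/q+2\gamma_0)^{d-K}=o(1).$$

Thus w.h.p. every copy has $n'_j\ge n_j$ for all $j$. Equality follows, since it has at most $n$ records. By (6), it agrees with $T$ in all but $K$ columns.

*All columns are determined.* One of the agreeing columns has $|w_i^{12}|\ge\kappa/2$, so the factor of the copy is $1+O(\delta)$. All weights of $T'$ are therefore within $n^{-\alpha-\epsilon/2}$ of those of $T$. Apply (5), with $\epsilon/2$ in place of $\epsilon$, to the single candidate with $\lambda=1$ and the true class sizes. As $d=n^{o(1)}$, w.h.p. no column has a far match. Now (6) gives $T'=T$. □

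### 5.2 Any number of classes

For $k=2,3$, Lemma 4 is too weak. At a higher precision we can instead use the fact that odds ratios are rational.

A second ambiguity appears here. Replacing the probabilities $(p,q)$ of two classes by $(1-q,1-p)$ preserves their odds ratio. If $k=2$ and $n_1=n_2$, this can be done in any set of columns. We exclude it by a condition that all but a fraction $o(1)$ of the class sizes satisfy.

**Theorem 2** *In the model of Sect. 2.2, let $k\ge2$ and suppose that $\gcd(n_j,n_l)\le\sqrt n$ for $j\ne l$. If $M\ge n^{48}$, then a client running Algorithm 1 recovers $T$ w.h.p.*

*Proof* We exclude $\delta$-copies $T'\neq T$ with $\delta=n^{-47}$. For an attribute $i$ and two classes $j,l$, write $a=a_{ij}$, $\bar a=n_j-a$, $b=a_{il}$, $\bar b=n_l-b$, $p=a/n_j$ and $q=b/n_l$. The odds ratio is $r=a\bar b/(\bar ab)$.

The number $g=\gcd(a\bar b,\bar ab)$ divides $\gcd(a,\bar a)\gcd(a,b)\gcd(\bar b,\bar a)\gcd(\bar b,b)$. Each factor has expectation $n^{o(1)}$. So w.h.p. all these factors, for all attributes and pairs, are at most $n^{1/100}$. We assume this and regularity. Then $g\le n^{1/25}$, and the numerator of $r$ in lowest terms is $\gtrsim n^{2-1/25}$.

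*Step 1: the scale.* Round the factor $\lambda$ to a multiple of $n^{-50}$. Each odds ratio $r'$ of the copy is a ratio of positive integers at most $n^2$, and

$$|\ln r'-\lambda\ln r|\le2\delta.\tag{7}$$

Call $\lambda$ *special* if $|\lambda-s|\le n^{-2s-3}$ for some $s\in\{1,2,3,4\}$. We claim that for any other fixed $\lambda$, a random $r$ admits such an $r'$ with probability at most $1/4$.

Except with probability $0.08+o(1)$, both $p$ and $q$ lie in $[1/50,49/50]$. Fix $b$ and divide this range of $a$ into blocks of 100 consecutive integers. It suffices to show that no block contains ten values $a_1,\dots,a_{10}$ that admit (7).

Suppose that one does. Let $r_h,r'_h$ be the corresponding ratios, and put $z_h=a_h-a_1$. Consider the $10\times10$ determinants with rows

$$E:\ (1,r_h,\dots,r_h^4,\ r_h^\lambda,\dots,r_h^{\lambda+4}),\qquad \Delta:\ (1,z_h,\dots,z_h^4,\ r_h^\lambda,\dots,r_h^\lambda z_h^4).$$

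The numbers $\ln r_h$ are bounded, and their differences are $\asymp1/n$. By the determinant estimate (11) in the Appendix,

$$|E|\asymp n^{-45}\prod_{s=1}^4|\lambda-s|^{5-s}.$$

The product is $\gg n^{-21}$, because $\lambda$ is not special.

Multiply row $h$ of $E$ by $(1-p_h)^4$, where $p_h=a_h/n_j$. Up to column factors $\asymp1$, this replaces $r_h^e$ by $p_h^e(1-p_h)^{4-e}$, for $e=0,\dots,4$, in each half of the row. These five polynomials arise from $1,z_h,\dots,z_h^4$ by a change of basis of determinant $n_j^{-10}$. Hence $|\Delta|\asymp n^{20}|E|$, and

$$n^{-46}\ll|\Delta|\ll n^{-25}.$$

Replacing each $r_h^\lambda$ by $r'_h$ changes $\Delta$ by $O(n^{-47})$. The result is nonzero and $O(n^{-25})$. But it is rational with denominator at most $n^{20}$, a contradiction. This proves the claim.

Since $4^{-d}\le n^{-96}$, a union bound excludes all $O(n^{50})$ values of $\lambda$ that are not special. For special $\lambda$, the number $r'/r^s$ is a ratio of integers at most $n^{2s+2}$, and its logarithm is $O(n^{-2s-3}\ln n)$. So $r'=r^s$. For $s\ge2$ the numerator of $r^s$ exceeds $n^2$. Therefore $r'=r$ for every attribute and every pair of classes.

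*Step 2: columns with equal odds ratios.* Let $(p',q')$ be the probabilities in the copy, and put

$$t=\frac{p(1-q)}{p'(1-q')}=\frac{q(1-p)}{q'(1-p')}=\frac{g\,n'_jn'_l}{g'\,n_jn_l}.$$

The size of the numerator of $r$ gives $g'\lesssim n^{1/25}$. So for fixed $n'_j,n'_l$, there are $\lesssim n^{2/25}$ possible values of $t$.

Subtracting the first two relations gives $t(p'-q')=p-q$. Eliminate $q'$ and put $y=tp'-p+q(1-t)$. This gives

$$y\,\big(t(1-q)+q(1-t)-p-y\big)=t(1-t)q(1-q).\tag{8}$$

Fix $q$ and $t\ne1$. Both factors on the left have a fixed common denominator of size $n^{O(1)}$, and the right side is fixed and nonzero. By the divisor bound there are $n^{o(1)}$ possible values of $y$, and each determines $p$.

Call an attribute *exceptional* for $(n'_j,n'_l)$ if it meets our regularity and gcd bounds and admits a solution of $r'=r$ with $t\ne1$. We have shown that this has probability at most $n^{-1/2}$. By a union bound, w.h.p. none of the at most $n^2$ pairs of sizes has five exceptional attributes. If $t=1$, then (8) shows that the attribute is either *kept*, with $(p',q')=(p,q)$, or *reversed*, with $(p',q')=(1-q,1-p)$.

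*Step 3: the class sizes.* A kept attribute makes $n'_j$ a multiple of $n_j/\gcd(a,\bar a)$. A reversed one makes it a multiple of $n_l/\gcd(b,\bar b)$. If both kinds occurred, we would have $n'_j\gg n^{2-1/50-1/2}$, which is impossible.

W.h.p., any $d-4$ counts of one class have greatest common divisor 1. Indeed, the failure probability is at most $kd^4\sum_{s\ge2}s^{4-d}$. So either $n_j\mid n'_j$ and $n_l\mid n'_l$, or $n_l\mid n'_j$ and $n_j\mid n'_l$. This leaves $O(1)$ pairs of sizes, and w.h.p. these have no exceptional attribute at all.

If all attributes are reversed, the class sizes differ from those of $T$, since $n_l\nmid n_j$. By (1), $\theta'^{jl}+\theta^{jl}=O(1)$. Definition 1 then gives $\theta^{jl}=O(1)$, which has probability $o(1)$ by the central limit theorem. So all attributes are kept, and $n_j\mid n'_j$ for every $j$. Since the copy has at most $n$ records, it equals $T$. □

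## 6 Recovery by the data site for vertically partitioned data

In the basic two-party case of [22], one site holds the class and the other holds every remaining attribute. The second site knows $n$ and the totals. With two classes, only one count per column remains unknown to it.

**Theorem 3** *In the model of Sect. 2.2, let $k=2$ and fix $\epsilon>0$.*

*(a) If $M\ge n^{1+\epsilon}$, then the data site running Algorithm 1 recovers $T$ w.h.p.*

*(b) If $M\le n^{1-\epsilon}$, then every estimator based on the instances, their labels, the class sizes and the totals recovers $T$ with probability $o(1)$.*

*Proof* (b) There are at most $n^d$ lists of totals. By Lemma 3, the success probability is at most $(CM)^dn^d/(\kappa n/2)^{2d}=o(1)$.

(a) We exclude $\delta$-copies $T'\ne T$ for $\delta=n^{-1-\epsilon}$ and each fixed $\epsilon\le1/2$. Put $\nu=n_1/n$, $y=a_{i1}/n$ and $s=(a_{i1}+a_{i2})/n$. The weight of attribute $i$ is

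$$W_\nu(y,s)=\ln\frac{y(1-\nu-s+y)}{(\nu-y)(s-y)}.$$

The point $(y,s)$ is uniform among the points of $n^{-1}\mathbb Z^2$ in the open parallelogram where all four factors are positive. For fixed $s$, the map $y\mapsto W_\nu(y,s)$ is an increasing bijection onto $\mathbb R$, with derivative at least 16. (Its inverse is Plackett's distribution [18].) Define the analytic function $\Phi$ by

$$W_{\nu'}(\Phi(y,s),s)=\lambda W_\nu(y,s).$$

Round the factor $\lambda$ of a copy to a multiple of $n^{-3}$, so that the weights agree to within $2\delta$. Every attribute then satisfies $\|n\Phi(y,s)\|\le n^{-\epsilon}$.

Put $\rho=|\lambda-1|+|\nu'-\nu|$. If $\rho<1/(n\ln n)$, then $\nu'=\nu$. Moreover $|w'_i-w_i|\le2/n+2\delta<16/n$, because $|w_i|\le2\ln n$. So $T'=T$ in this case.

For each of the other $O(n^4)$ pairs $(\lambda,\nu')$, we claim that $\Pr(\|n\Phi\|\le n^{-\epsilon})\le1/32$ when $n$ is large. Since $32^{-d}\le n^{-5}$, this will complete the proof.

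Suppose that the claim fails along a sequence. Pass to a subsequence on which $\lambda,\nu,\nu'$ converge and $(\lambda-1,\nu'-\nu)/\rho\to(\xi,\zeta)\ne(0,0)$. Note that $\Phi=y$ when $\lambda=1$ and $\nu'=\nu$. Hence $\rho^{-1}\partial_y^2\Phi$ converges, locally uniformly in the limiting parallelogram, to an analytic function $G$.

We show that $G$ is not identically zero. Fix $0<s<\kappa$, so that $y$ ranges over $(0,s)$ for both $\nu$ and $\nu'$. Suppose that $G(\cdot,s)=0$.

- If the limit of $\rho$ is positive, then the limiting $\Phi(\cdot,s)$ is an increasing affine bijection of $(0,s)$. It is thus the identity, and $W_{\nu'}=\lambda W_\nu$. Letting $y\to0$ gives $\lambda=1$. As $W_\nu$ is strictly decreasing in $\nu$, we also get $\nu'=\nu$, a contradiction.
- If $\rho\to0$, then $G$ is the second $y$-derivative of $(\xi W-\zeta\,\partial_\nu W)/\partial_yW$. This function is affine in $y$ and tends to 0 at both ends of $(0,s)$, so it vanishes. But $W$ is unbounded, while $\partial_\nu W$ is bounded and negative. Hence $\xi=\zeta=0$, again a contradiction.

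The zero set of $G$ therefore has measure zero. Choose finitely many closed axis-parallel rectangles inside the parallelogram that avoid this set and cover 99% of the area. On each of them, and for each fixed total, the function $F(a)=n\Phi(a/n,s)$ has $|F''|\asymp\rho/n$. By Lemma 5, the number of $a$ with $\|F(a)\|\le n^{-\epsilon}$ is

$$\ll n^{1-\epsilon}+(\rho n^{1+\epsilon})^{1/2}+(n^{1-\epsilon}/\rho)^{1/2}=o(n).$$

So the probability is at most $1/100+o(1)$, contrary to our supposition. □

Part (b) concerns a site that uses only the totals. It does not cover a site that also exploits correlations among its own training attributes.

## 7 Communication and computation cost

When Algorithm 1 succeeds, it solves one linear program and examines $n^{O(1)}$ tables. Logarithms are needed to $O(\log n)$ bits, and the final test can be done in integer arithmetic. Its running time is thus polynomial in $n$ and $m$. We have not tried to make the exponent practical.

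Each label costs one execution of a secure protocol, and the other site may limit their number. However, most labels can be inferred. Linear programming decides whether the earlier labels force the label of a new instance, as in [17].

**Theorem 4** *In the model of Sect. 2.2, fix $B$, and let $d\ge\log_2n$ and $m\le\min(2^d,n^B)$. Suppose that a party submits an instance only if its label is not forced by the earlier labels. Then it learns all $m$ labels, and w.h.p. it makes $d^{O(1)}$ submissions.*

*Proof* Let $m'$ be a power of two covered by Lemma 1. On the event of that lemma, an instance $X_s$ with $m'<s\le2m'$ is submitted only if $|L_j(X_s)-L_l(X_s)|\le\sqrt{d+1}\,d^C/m'$ for some $j\ne l$. By (4), the expected number of such instances is $O(d^{C+1})$. There are at most $d$ values of $m'$, and at most $2d^C$ initial instances. Markov's inequality completes the proof. □

The recovery results use only polynomially many instances, at most $2^d$, so Theorem 4 applies to each of them. For $d=\Theta(\log n)$, polylogarithmically many classifications therefore suffice. Since $q$ classifications have at most $k^q$ outcomes, $\Omega(d\log n)$ are necessary.

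Our theorems concern exact labels, whereas the protocols of [22] approximate logarithms. For polynomial $m$, (4) shows that an implementation with score error $o(1/m)$ returns the exact labels w.h.p. We do not analyze coarser implementations.

## 8 Conclusion

Hiding a Naïve Bayes model behind its predictions removes one real parameter per attribute, as well as the scale. For random counts and random instances, integrality restores them all. We have found the threshold exponent for a client when there are at least four classes, and for a site that knows the totals when there are two.

For a client and two or three classes, we have only placed the exponent between $k/(k-1)$ and 48. We expect the lower value to be correct for most class sizes. Numeric attributes, other distributions of instances, and instances that no single site sees in full also remain open.

## Appendix: Analytic subroutines

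### A.1 Published estimates

*Van der Corput's estimate* [20, Theorems 5.9, 5.11 and 5.13]. Let $r\ge2$ and $K=2^{r-1}$. If $F$ is smooth and $\Lambda\le|F^{(r)}|\le h\Lambda$ on an interval of length at most $N$, then the sum over the integers of that interval satisfies

$$\Big|\sum_ae^{2\pi iF(a)}\Big|\ll1+hN\Lambda^{1/(2K-2)}+N^{1-2/K}\Lambda^{-1/(2K-2)}.\tag{9}$$

*The mean value estimate* [16]. If the real numbers $y_1,\dots,y_N$ are at least $\eta$ apart, then

$$\int_{-U}^U\Big|\sum_ae^{ity_a}\Big|^2dt\ll N(U+1/\eta).\tag{10}$$

*The Harish-Chandra–Itzykson–Zuber formula* [9, 12]. For fixed $s$, and real $x_1,\dots,x_s,y_1,\dots,y_s$ in a fixed bounded set,

$$|\det(e^{x_ay_b})|\asymp\prod_{a<b}|x_a-x_b|\,|y_a-y_b|.\tag{11}$$

Indeed, the formula expresses the quotient of the two sides as a positive constant times the average of $\exp\operatorname{tr}(\operatorname{diag}(x)U\operatorname{diag}(y)U^*)$ over unitary $U$.

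### A.2 Integer points near a curve

The following consequence of (9) is standard.

**Lemma 5** *Let $F$ be smooth with $\Lambda\le|F''|\le h\Lambda$ on an interval of length at most $n$, and let $0<\gamma\le1/4$. The number of integers $a$ in the interval with $\|F(a)\|\le\gamma$ is*

$$\ll1+n\gamma+hn(\Lambda/\gamma)^{1/2}+(\gamma/\Lambda)^{1/2}.$$

*Proof* Let $J=\lfloor1/(4\gamma)\rfloor$. The Fejér kernel $\sum_{|j|<J}(1-|j|/J)e^{2\pi ijy}$ is nonnegative, and is $\gg J$ when $\|y\|\le\gamma$. Sum it over $y=F(a)$, and apply (9) with $r=2$ to each $jF$ with $j\ne0$. □

### A.3 The characteristic function of a count

**Lemma 6** *For each $B$ there is $c>0$ with the following property. Let $N$ be large, let $a$ be uniform on $\{1,\dots,N-1\}$, and let $p=a/N$. If $R=(s^2+s'^2)^{1/2}\le N^B$, then*

$$\big|\mathbb E\,p^{is}(1-p)^{is'}\big|\le(1+R^2)^{-c}.$$

*Proof* The vector $(\ln p,\ln(1-p))$ converges in distribution, with all moments, to $(\ln U,\ln(1-U))$ for uniform $U$. Every nonzero linear combination of the limiting coordinates has a density. This proves the bound for $R$ in any bounded range: near zero by Taylor expansion, and elsewhere by uniform convergence. It remains to prove a bound $O(R^{-c})$ for large $R$.

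Let $r\ge2$ be the least integer with $R\le N^{r-1/2}$, and put $\Lambda=R/N^r$. Up to a constant, the $r$th derivative of the phase with respect to $a$ is

$$N^{-r}\frac{P(p)}{p^r(1-p)^r},\qquad P(p)=s(1-p)^r\pm s'p^r.$$

The maximum of $|P|$ on $[0,1]$ is at least $R/2$. Discard the points within $\eta$ of 0 or 1, and those where $|P|<\eta^rR$. By Remez's inequality they have measure $O(\eta)$.

What remains is a union of $O(1)$ intervals on which the derivative has absolute value between $c\eta^r\Lambda$ and $C\eta^{-r}\Lambda$. By (9), the expectation is

$$\ll\eta+N^{-1}+\eta^{-O(1)}\big(\Lambda^{1/(2K-2)}+N^{-2/K}\Lambda^{-1/(2K-2)}\big).$$

For $r=2$ the bracket is at most $N^{-1/4}+R^{-1/2}$. For $r\ge3$ we have $N^{-3/2}<\Lambda\le N^{-1/2}$, so it is $O(N^{-c})$. In both cases it is $O(R^{-c'})$ for some $c'>0$. Taking $\eta$ to be a small negative power of $R$ completes the proof. □
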